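# 1 Regression with Rational Features Represents Exactly the Regular Tree-to-Tree Mappings

Claude

*Autonomous unpublished manuscript*

## 1.1 Introduction

Many tasks in language processing ask for a mapping whose inputs or outputs are trees. A parser turns a sentence into a tree, a syntax-based translation system rearranges one tree into another, and a generator flattens a tree into a sentence. Tagging and pronunciation modeling are the special case where both trees are strings.

Cortes et al. (2007) reduce the learning of a string mapping $f$ to regression. A matrix $\mathbf W$ is fitted so that $\Phi_Y(f(x))\approx \mathbf W\Phi_X(x)$ for chosen feature maps, and a pre-image algorithm recovers the output. Their main output features are $n$-gram counts, which are *rational*, that is, computed by weighted automata. They suggest treating parse trees as bracketed strings and leave other structured outputs to later work. Their analysis does not say which mappings the linear model can express.

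This chapter answers that question for exact representation, with trees on both sides. Every rational output feature of $f(x)$ is a linear function of rational features of $x$ if and only if $f$ is *regular*, that is, definable in monadic second-order logic (MSO). It suffices to test the tree analogues of the $n$-gram counts and one further scalar feature. No machine, alignment or growth bound is assumed for $f$.

Tree outputs do not reduce to string outputs, since the bracketed form of a mapping can be regular when the mapping is not. The proof therefore solves two pre-image problems: it first defines the bracketed string in MSO, and then the tree.

Section 1.2 states the theorem. Section 1.3 studies the features on inputs with repeated parts. Sections 1.4 and 1.5 solve the two pre-image problems. Section 1.6 compares the result with earlier work.

## 1.2 General Formulation

### 1.2.1 Rational Features

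Let $T(X)$ and $T(Y)$ be the sets of ordered trees over finite ranked alphabets $X$ and $Y$. A *context* is a tree with one hole. We write $c[t]$ for the result of filling the hole of $c$ with $t$, and $ww'$ for the composition of contexts.

A function $G$ from trees to a field has *finite rank* if the matrix $(G(c[t]))_{c,t}$ does. Equivalently, $G$ is computed by a weighted tree automaton (Bozapalidis and Louscou-Bozapalidou, 1983). Each symbol then acts multilinearly on a finite-dimensional space $V$, each tree evaluates to a vector $v(t)$, and $G(t)=\varphi(v(t))$ for a linear form $\varphi$. A context acts by a matrix $\rho(c)$. The automaton can be taken *minimal*: the vectors $v(t)$ span $V$ and the forms $\varphi\rho(c)$ span its dual.

A feature map into $\mathbb R^d$ is *rational* if its coordinates have finite rank. A mapping $f:T(X)\to T(Y)$ is *linear for* $\Phi_Y$ if, for some rational $\Phi_X$ and some matrix $\mathbf W$,

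$$\Phi_Y(f(x))=\mathbf W\Phi_X(x)\qquad\text{for all }x.\tag{1.1}$$

This holds exactly when the coordinates of $\Phi_Y\circ f$ have finite rank. Two kinds of rational features will be used.

- *Fragment counts.* A fragment $u$ is a tree with wildcard leaves allowed, and $|y|_u$ is the number of nodes of $y$ at which it matches. These features underlie tree kernels (Collins and Duffy, 2001). On strings they are the $n$-gram counts.
- *The discounted code.* The bracketed string of a tree is defined by $\langle a(y_1,\dots,y_k)\rangle=a\langle y_1\rangle\cdots\langle y_k\rangle\bar a$. Identify the tags $a,\bar a$ with distinct positive integers, fix a transcendental real $\tau$, and put $P(y)=\sum_p\langle y\rangle_p\,\tau^p$.

### 1.2.2 Regular Mappings

An *MSO transduction* takes a fixed number of copies of each input node and uses MSO formulas to select the output elements among them and define their relations. The node that an element copies is its *origin*. A mapping is *regular* if it is an MSO transduction. On strings, these are the mappings of deterministic two-way transducers (Engelfriet and Hoogeboom, 2001).

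We use the following standard facts (Courcelle and Engelfriet, 2012). Parameters are treated as annotations of the tree.

- MSO transductions are closed under composition and preserve regular languages under inverse image. They may guess an annotation satisfying an MSO condition, since the lexicographically least one is definable.
- A tree language is MSO-definable iff it is regular, iff contexts distinguish only finitely many classes of trees.
- At each quantifier rank, trees and contexts have finitely many *types*. Replacing a subtree or context by one of the same type preserves all formulas of that rank whose parameters lie elsewhere.

The *profile* of a node consists of the types of its subtree and of the context above it. If a node and a descendant have the same profile, the context between them can be deleted or repeated without changing any profile.

We also use the reparameterization theorem of Gallot et al. (2025). If an MSO formula with free set variables has $O(|x|)$ satisfying assignments on every tree $x$, these assignments admit an MSO-definable map to nodes with bounded fibers. Hence a structure of linear size, whose elements are such assignments and whose relations are MSO-definable, is given by an MSO transduction.

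A *counting function* is a sum, over the nodes of an annotated tree, of bounded MSO-definable integer weights.

**Lemma 1** *A counting function that is non-negative on a regular set agrees there with a counting function whose weights are non-negative.*

**Proof** Choose the rank so that a node's profile determines its weight, whether it is the root, and whether the tree is in the set. For a profile $q$ occurring in the set, let $m(q)$ be the least total weight of a subtree with profile $q$. It exists because all these subtrees can be put in one fixed context.

To the weight of each node, add the values of $m$ at its children, and subtract its own value of $m$ unless it is the root. The total is unchanged. Replacing the children's subtrees by minimizers shows that every new weight is non-negative. ■

### 1.2.3 Characterization

**Theorem 2** *For any mapping $f:T(X)\to T(Y)$, the following are equivalent.*

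*(a) $f$ is regular.*

*(b) $f$ is linear for every rational feature map.*

*(c) $f$ is linear for $P$ and for every fragment count.*

*(d) $f$ is linear for $P$, and $f^{-1}(L)$ is regular for every regular tree language $L$.*

**Proof** Assume (a) and write $x=c[t]$. Consider the output edges that join an origin in $t$ to an origin in $c$. Two such edges cannot agree in direction, in child number, and in the copy and type of the endpoint in $t$, because each child relation is a partial injection. So they are bounded in number, and the types of $c$ and $t$ determine how they connect the two sides.

Fix these two types and the states of a weighted automaton on those edges. The corresponding contribution to its value on $f(c[t])$ is a function of $c$ times a function of $t$. The rank is therefore finite, which gives (b), and then (c) and (d).

That each of (c) and (d) implies (a) is Theorem 16. ■

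Until the end of Section 1.5, we assume (c) or (d).

## 1.3 The Regression Problem on Repeated Inputs

This section describes the output when parts of the input are repeated, and shows that finitely many such families account linearly for all inputs.

Put $F=P\circ f$ and $K=\mathbb Q(\tau)$, and regard $\tau$ as an indeterminate. Rank is unchanged by field extension, so $F$ has a minimal automaton $(v,\rho,\varphi)$ over $K$, of some dimension $r$.

### 1.3.1 Eigenvalues

**Proposition 3** *There is an even integer $N>0$ such that every $\rho(w)^N$ is diagonalizable with eigenvalues in $\{0\}\cup\tau^{\mathbb Z}$.*

**Proof** By minimality, the entries of $\rho(w)$ are fixed $K$-linear combinations of values $F(c[w[t]])$, for finitely many fixed $c,t$. So for some non-zero $D\in\mathbb Z[\tau]$, all entries of all matrices $D\rho(w)$ are integer polynomials with uniformly bounded coefficients. The ring $\mathbb Z[\tau][\rho(w)]$ is then a finitely generated $\mathbb Z[\tau]$-module. Hence the characteristic polynomial $\chi$ of $\rho(w)$ has coefficients in $\mathbb Z[\tau]$.

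The entries of $D\rho(w)^n$ have degree $O(n)$, and thus modulus $O(n)$ on the unit circle. At all but finitely many points of that circle, the roots of $\chi$ therefore have modulus at most 1. By Jensen's formula, $\chi$ has Mahler measure 1.

An integer polynomial of Mahler measure 1 is a signed monomial times a product of cyclotomic polynomials evaluated at Laurent monomials (Boyd, 1981). Thus each non-zero eigenvalue $\xi$ has a positive power in $\tau^{\mathbb Z}$. Its $d\le r$ conjugates over $K$ differ by roots of unity, and their product is $\pm\tau^e$. So $\xi^d\tau^{-e}$ is a root of unity of degree at most $r$, and has bounded order. One even $N\ge r$ therefore gives $\xi^N\in\tau^{\mathbb Z}$ for all $w$ and $\xi$.

If $\rho(w)^N$ had a non-trivial Jordan block with eigenvalue $\tau^e$, a fixed linear combination of the entries of $\rho(w)^{Nn}$ would equal $n\tau^{en}$. This contradicts the bound on coefficients. ■

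### 1.3.2 Patterns and Cuts

A *pattern* $\mathbf x(n)$ is a fixed tree or context into which powers $w_1^{Nn_1},\dots,w_k^{Nn_k}$ of contexts are inserted, with independent integers $n_i\ge1$. We allow $k=0$. By Proposition 3, every linear form in its value is a finite sum

$$\sum_{\lambda\in\Lambda}\gamma_\lambda\,\tau^{\lambda\cdot n},\qquad \Lambda\subset\mathbb Z^k,\quad\gamma_\lambda\in K\setminus\{0\}.\tag{1.2}$$

This expression is unique, by independence of characters. We call the vectors $\lambda$ its *exponents* and order them coordinatewise.

A *local count* is a sum, over the nodes of a tree, of non-negative integers that depend only on neighborhoods of a fixed radius.

**Lemma 4** *If a local count $\nu$ is bounded on the trees $f(\mathbf x(n))$, it is constant on those whose parameters are all multiples of a suitable integer.*

**Proof** Under (d), the level sets of $\nu\circ f$ are regular, and the claim follows by pumping.

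Assume (c). Assign the term of each node to its ancestor at a fixed distance, or to the root if there is none. This writes $\nu$ as a linear combination of fragment counts and of indicators that a fragment $u$ matches at the root. Such an indicator is $|y|_u$ minus the counts of the extensions of $u$ by a parent. So $\nu\circ f$ has finite rank.

In each parameter, its values on the pattern satisfy a monic linear recurrence independent of the other parameters. A recurrence has finitely many solutions with values in a given finite set, all ultimately periodic. A large common multiple of their periods proves the claim. ■

Add a virtual parent of depth 0 to the output root. Let $\operatorname{node}(p)$ be the current node after reading $p$ tags of the bracketed string, and $h(p)$ its depth. Thus $h(p)$ is the number of opening tags minus the number of closing tags up to $p$. The minimum of $h$ on $[p,p']$ is the depth of the lowest common ancestor of $\operatorname{node}(p)$ and $\operatorname{node}(p')$. Outside the string, letters and depths are 0.

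**Proposition 5** *Let $\mathbf x$ be a tree pattern.*

*(i) The exponents of $F(\mathbf x(n))$ form a chain $\lambda_0<\dots<\lambda_b$. We call the positions $\lambda_j\cdot n$ the cuts.*

*(ii) There are $R\ge1$ and rational vectors $\eta_j$ with the following property. When all parameters are multiples of $R$, the output string is $R$-periodic between consecutive cuts, except within $O(1)$ of them, and $h(\lambda_j\cdot n)=\eta_j\cdot n+O(1)$.*

*(iii) For $j\le j'$, one of $\eta_j,\dots,\eta_{j'}$ is coordinatewise least.*

**Proof** Write $F(\mathbf x(n))$ as in (1.2) and expand each $\gamma_\lambda$ at $\tau=0$. Let $n$ tend to infinity along a ray on which the numbers $\lambda\cdot n$ are distinct. Each coefficient of $\gamma_\lambda$ is then a coefficient of $F$ minus one coefficient from each earlier series. By induction, all these coefficients are bounded integers. They satisfy linear recurrences, so they are ultimately periodic. Choose $R$ such that every $(1-\tau^R)\gamma_\lambda$ is a Laurent polynomial. Their supports lie in a common interval, of length $L$ say.

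Count the non-zero coefficients of $(1-\tau^R)F$ that are preceded by $L$ zeros. This is a local count, since consecutive tags belong to nearby nodes. It is at most the number of distinct values $\lambda\cdot n$, and equals $|\Lambda|$ when these values are far apart. Two incomparable exponents would agree on a positive rational ray, contradicting Lemma 4. This proves (i).

Between cuts $j$ and $j+1$, the letters are sums of the periodic tails of the first $j+1$ series. When $R$ divides all parameters, the resulting period word is independent of $n$. This proves (ii), and shows that $h$ is within $O(1)$ of its linear interpolation between cuts.

The distance in the output tree between cuts $j\le j'$ is therefore $\Delta_{jj'}(n)+O(1)$, where

$$\Delta_{jj'}(n)=\eta_j\cdot n+\eta_{j'}\cdot n-2\min_{j\le l\le j'}\eta_l\cdot n.\tag{1.3}$$

For a large constant $L'$, count the pairs of positions in the support of $(1-\tau^R)F$ whose nodes are within distance $L'$. This local count is bounded on the pattern. Far along the ray through $n$, it counts the pairs $j\le j'$ with $\Delta_{jj'}(n)=0$, with fixed positive multiplicities. By Lemma 4, it is the same for all positive rational rays.

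If (iii) fails, two different vectors $\eta_l,\eta_{l'}$ attain the minimum in (1.3) at some positive rational $n$. Then $\Delta_{ll'}(n)=0$. A small rational perturbation makes this quantity positive and keeps all positive ones positive. The count decreases, a contradiction. ■

### 1.3.3 Finitely Many Patterns Suffice

Let $v^{(2)}$ be obtained from $v$ by substituting $\tau^2$ for $\tau$. Then $\hat v=(v,v^{(2)},v\otimes v)$ is computed by an automaton whose context matrices $\hat\rho(w)$ also satisfy Proposition 3. For two tree patterns, or two context patterns, write $\mathbf s\sqsubseteq\mathbf t$ if the values of $\mathbf s$ in this automaton lie in the span of those of $\mathbf t$.

**Lemma 6** *If a linear form in $v$ has one exponent on $\mathbf t$, it has at most one on each $\mathbf s\sqsubseteq\mathbf t$.*

**Proof** After scaling, its values $M$ on $\mathbf t$ satisfy $M(\tau^2)=M(\tau)^2$. This identity is linear in $\hat v$, so it holds on $\mathbf s$. If $\lambda,\lambda'$ were the two lexicographically largest exponents on $\mathbf s$, then $\lambda+\lambda'$ would occur on the right side only. ■

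**Proposition 7** *There are finite sets $\mathcal T$ of tree patterns and $\mathcal C$ of context patterns such that every pattern is $\sqsubseteq$ one of them.*

**Proof** Let $\mathcal M$ be the monoid of the matrices $\hat\rho(w)$. Closures below are Zariski closures over an algebraic closure of $K$. Call a set *covered* if it lies in a finite union of spans of patterns.

*Step 1: groups are covered.* Call $z\in\mathcal M$ *stable* if $\operatorname{rk}z^2=\operatorname{rk}z$. The matrices with the image and kernel of $z$ then form a general linear group. The set

$$H_z=\{zmz:m\in\mathcal M,\ \operatorname{rk}(zmz)=\operatorname{rk}z\}$$

is a subsemigroup, so its closure $G_z$ in that group is an algebraic subgroup. It contains $z^2$ and $z^3$, hence $z$.

Among patterns $g_1^{Nn_1}\cdots g_k^{Nn_k}$ with $k\ge1$ and $g_i\in H_z$, choose one whose span $S$ has maximal dimension. By the Cayley–Hamilton theorem, the identity of the group lies in the span of $\{g^{Nn}:n\ge1\}$ for each $g\in H_z$. So $S$ contains this identity, and appending a factor $g^{Nn}$ gives a span containing $S$. By maximality, $g^N\in S$.

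Consequently $S$ contains all $N$th powers in $G_z$. In characteristic zero, their closure contains the identity component $G_z^\circ$. Since $G_z$ is a finite union of cosets $gG_z^\circ$ with $g\in H_z$, it is covered.

*Step 2: long products can be shortened.* For each $s$, choose a finite set $Z_s$ of stable matrices of rank $s$ whose $s$th exterior powers span those of all such matrices. Choose a finite $P_s\subset\mathcal M$ with the same property for all of $\mathcal M$. The union $\mathcal G\subset\mathcal M$ of the sets $pH_zp'$, over all $s$, $z\in Z_s$ and $p,p'\in P_s$, is covered.

We claim that every sufficiently long product in $\mathcal M$ has a block of at least two factors that can be replaced by one element of $\overline{\mathcal G}$ without changing the product.

By Ramsey's theorem, it contains many consecutive blocks all of whose consecutive products have one rank $s$. Group these blocks in fours to get $B_1,\dots,B_m$. Write $\wedge^sB_i=C_iR_i$, a column times a row, so that $R_iC_{i+1}\ne0$. If $R_jC_i=0$ for all $i\le j$, the matrix $(R_jC_{i+1})_{i,j<m}$ is triangular and invertible, which bounds $m$. So for large $m$, some $u=B_i\cdots B_j$ is stable. Write $u=bgb'$, where $b,b'$ have rank $s$ and $g$ consists of at least two factors.

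The condition $\wedge^s(uzu)\ne0$ holds for $z=u$, so by linearity it holds for some $z\in Z_s$. Then $zb$, $b'z$ and $zuz$ have rank $s$. The matrices $bpz$ and $zp'b'$ have rank $s$ for $p=gb'$ and $p'=bg$, hence also for some $p,p'\in P_s$. Since $u$ has the image of $b$ and the kernel of $b'$,

$$u=(bpz)\,\gamma\,(zp'b')$$

for some $\gamma$ with the image and kernel of $z$. Multiplying by $z$ on both sides gives $zuz=(zbpz)\gamma(zp'b'z)$. The three matrices other than $\gamma$ lie in $H_z$, so $\gamma\in G_z$. We can replace $g$ by $pz\gamma zp'\in\overline{\mathcal G}$.

*Step 3: all values are covered.* Allow elements of $\overline{\mathcal G}$ as additional unary symbols. Fix a size above which every extended tree has a path long enough for Step 2. Let $Z$ be the closure of the values of the extended trees up to that size. These have finitely many shapes, so $Z$ is covered, by multilinearity.

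Every extended tree has its value in $Z$, by induction on size. Indeed, for a fixed larger shape, density lets us assume that all additional symbols lie in $\mathcal G$. The factors along a long path then lie in $\mathcal M$, and Step 2 gives a smaller extended tree with the same value. The argument also applies to contexts, since at most one node of a path has the hole in a side subtree.

Finally, a product of non-zero sums (1.2) is non-zero. So a pattern whose values lie in a finite union of subspaces has all its values in one of them. ■

## 1.4 Pre-Image Solution for Bracketed Strings

This section writes $F(x)$ as a sum over the runs of an automaton. The runs are totally ordered, and their order agrees with the output order up to a bounded error.

### 1.4.1 Ordered Bases

Add the empty context to $\mathcal C$. For $q=(\mathbf c,\mathbf t)\in\mathcal C\times\mathcal T$, let $E_{\mathbf t}$ be the span of the vectors $v(\mathbf t(m))$. Let $V_q$ be the span of the restrictions to $E_{\mathbf t}$ of the forms $\varphi\rho(\mathbf c(n))$.

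For $\mathbf s\sqsubseteq\mathbf t$, the exponents on $\mathbf s$ of all members of $V_q$ lie in one chain, by Proposition 5(i) for $\mathbf c[\mathbf s]$. Call a sequence $(A_i)$ in $V_q$ *ordered* if, on every $\mathbf s\sqsubseteq\mathbf t$ and for all $i<j$, each exponent of $A_i$ is at most each exponent of $A_j$.

**Lemma 8** *The space $V_q$ has an ordered basis $(A_i^q)$ whose least exponents $\operatorname{lo}(i)$ on $\mathbf t$ strictly increase with $i$, as do its greatest exponents $\operatorname{hi}(i)$.*

**Proof** Write $\varphi\rho(\mathbf c(n))=\sum_\mu g_\mu\tau^{\mu\cdot n}$ on $E_{\mathbf t}$, with $g_\mu\ne0$. By Proposition 5(i), the $\mu$ form a chain, and the $g_\mu$ listed in that order form an ordered spanning sequence.

Choose an ordered spanning sequence of non-zero forms with the least total number of exponents on $\mathbf t$. If $\operatorname{lo}(i)=\operatorname{lo}(i+1)$, then $A_i$ has a single exponent. Subtract a multiple of $A_i$ from $A_{i+1}$ to remove it, and delete the result if it is zero. By Lemma 6 the sequence is still ordered, contradicting minimality. The argument for $\operatorname{hi}$ is symmetric. Distinct least exponents imply linear independence. ■

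Call an index $i$ *thin* if $\operatorname{lo}(i)=\operatorname{hi}(i)$, and *thick* otherwise. Define

- $i\prec i'$ if $i<i'$, or $i=i'$ is thick;
- $i\lhd i'$ if $i<i'$, or $i=i'$ is thin.

Then $i\prec i'$ holds iff $\operatorname{lo}(i)<\operatorname{hi}(i')$, and fails iff $i'\lhd i$.

### 1.4.2 Runs

Give each input node a *state* $(\mathbf c,\mathbf t)$, making fixed choices from Proposition 7. Bottom-up, a node with symbol $a$ receives a pattern $\mathbf t\sqsupseteq a(\mathbf t_1,\dots,\mathbf t_k)$, where the $\mathbf t_l$ are those of its children. Top-down, the root receives the empty context, and child $l$ receives

$$\mathbf c_l\sqsupseteq\mathbf c[a(\mathbf t_1,\dots,\mathbf t_{l-1},\Box,\mathbf t_{l+1},\dots,\mathbf t_k)].$$

The states are MSO-definable. At a node of state $q$, the form $A^q_j(a(v_1,\dots,v_k))$ on $\prod_lE_{\mathbf t_l}$ belongs to $V_{q_l}$ as a function of $v_l$. Hence

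$$A_j^q(a(v_1,\dots,v_k))=\sum_{i_1,\dots,i_k}U(j;i_1,\dots,i_k)\prod_lA^{q_l}_{i_l}(v_l).\tag{1.4}$$

A *rule* is a tuple $(j;i_1,\dots,i_k)$ with non-zero weight $U$. A *run* assigns indices to the nodes so as to form a rule at each node, and its weight is the product of the rule weights. At the root we take $\varphi$ as the basis. Then $F(x)$ is the sum of the weights of all runs. Runs on a context are defined likewise, the hole having an index but no rule.

**Lemma 9** *Let $\pi,\pi'$ be runs with $\pi(u)<\pi'(u)$ at some node $u$. Then $\pi\prec\pi'$ at the ancestors of $u$, and $\pi\lhd\pi'$ at all other nodes. In particular, the pointwise order on runs is total.*

**Proof** It suffices to prove that any two rules at one node satisfy

$$j\lhd j'\ \Rightarrow\ i_l\lhd i'_l\text{ for all }l,\tag{1.5}$$

$$i_l\prec i'_l\ \Rightarrow\ j\prec j'\text{ and }i_m\lhd i'_m\text{ for all }m\ne l.\tag{1.6}$$

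The statement then follows by propagating outward from $u$.

Evaluate (1.4) on $\mathbf s=a(\mathbf t_1,\dots,\mathbf t_k)$. Take a rule and choose a direction, up or down, for each child. We claim that $A_j$ has an exponent whose $l$th part is at least $\operatorname{hi}(i_l)$ for each up child, and at most $\operatorname{lo}(i_l)$ for each down child. To see this, move in the chosen directions to an extremal rule with the same $j$. Since $\operatorname{lo}$ and $\operatorname{hi}$ strictly increase, no other rule contributes to its extreme exponent, which therefore does not cancel.

If $j\lhd j'$, every exponent of $A_j$ on $\mathbf s$ is at most every exponent of $A_{j'}$, by Lemmas 6 and 8. By the claim, this excludes $i'_l\prec i_l$. This proves (1.5), and its contrapositive gives the first part of (1.6).

If $i_l\prec i'_l$ and $i'_m\prec i_m$ with $m\neq l$, the claim gives two incomparable exponents on $\mathbf s$, which is impossible. ■

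Write the weight of a run as $\kappa(\pi)\tau^{\ell(\pi)}$, where $\kappa(\pi)$ has neither a zero nor a pole at 0. Then $\ell$ is a counting function of the tree annotated with $\pi$.

**Lemma 10** *The function $\kappa$ takes finitely many values and is MSO-definable. There is a constant $C$ such that $\pi\le\pi'$ implies $\ell(\pi)\le\ell(\pi')+C$.*

**Proof** Let $w$ be the context between two nodes of the same state $(\mathbf c,\mathbf t)$. Let $U_{ji}$ be the total weight of the runs on $w$ with index $j$ at the top and $i$ at the hole. The matrix $U$ describes a subquotient of $\rho(w)$.

By Lemma 9, there are no non-zero entries $U_{ji},U_{j'i'}$ with $j<j'$ and $i>i'$. The graph of $U$ thus has no cycle other than self-loops, as one sees at the least vertex of a cycle. So $U$ is triangular after a permutation, and by Proposition 3 its non-zero diagonal entries have the form $\pm\tau^{\alpha_j}$. Moreover, at most one run goes from $j$ to $j$. If there were two, Lemma 9 would make $j$ thick at the top and thin at the hole.

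Deleting a context between two nodes with equal states and indices therefore changes $\kappa$ by at most a sign. Repeated deletion leaves a tree of bounded size. Hence $\kappa$ takes finitely many values, also on subtrees, and a finite tree automaton computes it.

Next, $w^{Nn}[\mathbf t]\sqsubseteq\mathbf t$ by the choice of states. On this pattern, $A_j$ equals $\sum_i(U^{Nn})_{ji}A_i(v(\mathbf t))$. If $U_{jj}\ne0$, independence of the $A_i$ shows that it has an exponent with $n$-coordinate $N\alpha_j$. As the basis is ordered, $j\le j'$ implies $\alpha_j\le\alpha_{j'}$ whenever both are defined.

Now delete contexts across which the state and both indices of $\pi,\pi'$ repeat. Each deletion removes a non-negative amount from $\ell(\pi')-\ell(\pi)$, and the process ends with a tree of bounded size. ■

### 1.4.3 Reading the String

**Theorem 11** *The mapping $x\mapsto\langle f(x)\rangle$ is an MSO transduction.*

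**Proof** Let $\pi_1<\dots<\pi_m$ be the runs, with weights $\kappa_a\tau^{\ell_a}$. The sum of the indices increases along this chain, so $m=O(|x|)$.

Form a string of instructions. For each $a$, write $\kappa_a$. If $a<m$, follow it by $C$ backward steps and $\ell_{a+1}-\ell_a+C$ forward steps. By Lemmas 1 and 10, the forward steps can be named in MSO by $\pi_a$, a node and a bounded integer. The total length telescopes to $O(|x|)$. By reparameterization, the instruction string is an MSO transduction of $x$.

Choose $D\in\mathbb Z[\tau]$ with $D(0)\ne0$ such that all possible $D\kappa_a$ lie in $\mathbb Z[\tau]$. Choose a prime that exceeds all tags and does not divide $D(0)$. A head that executes the instructions, adding $D\kappa_a$ at its current position, writes the coefficients of $DF(x)$ modulo this prime, up to a shift.

By Lemma 10, the head never falls more than $2C$ behind an earlier position. So a one-way finite transducer with a bounded buffer outputs these coefficients in order. A second one divides by $D$ modulo the prime and erases zeros. The result is $\langle f(x)\rangle$. ■

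## 1.5 Pre-Image Solution for Trees

Matching brackets need not have MSO-related origins, because origins inside a periodic factor are not determined by the mapping. This section shows that ancestry is definable at the positions where periodicity fails, and rebuilds the tree from them.

### 1.5.1 Breaks

Fix a transduction given by Theorem 11, using $k_0$ copies. Take types at a rank sufficient for its formulas, including those for order, successor, first position and last position.

A context $w$ is *idempotent* if $ww$ and $w$ have the same type. Every context has an idempotent power. Choose a representative $w_e$ of each type $e$ of non-empty idempotent contexts, and put $Q=(k_0\max_e|w_e|)!$. If there are no such contexts, $T(X)$ is finite and $f$ is regular.

**Lemma 12** *Suppose the input contains a product $w_1\cdots w_n$ of contexts of one idempotent type $e$. If a position has its origin in $w_a$, with $1<a<n$, its neighbors in the string have origins in $w_{a-1}w_aw_{a+1}$. If all $w_a$ equal $w_e$, every output factor with origins in $w_3\cdots w_{n-2}$ is $Q$-periodic after its first $Q$ letters.*

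**Proof** If a neighbor had its origin elsewhere, duplicating $w_a$ would give that neighbor two predecessors or two successors.

For $3\le a\le n-2$, the surroundings of $w_{a-1}w_aw_{a+1}$ have types independent of $a$. When all factors equal $w_e$, a position's place within its copy thus determines its letter and the place of its successor. There are at most $k_0|w_e|$ places. ■

A position $p$ of the output string $y$ is a *break* if $p=1$, or $p+Q>|y|$, or $y_p\ne y_{p+Q}$. Its *window* consists of the existing positions among $p,\dots,p+Q$.

**Proposition 13** *Let $\mathbf x(n)$ be a tree pattern whose repeated contexts are idempotent. Let $p\le p'$ be breaks whose windows have their origins in the fixed part. Then*

$$\min_{[p,p']}h=\eta\cdot n+O(1)$$

*for some vector $\eta$, when all parameters are multiples of a suitable integer.*

**Proof** Replace each power $w^{Nn_i}$, of type $e$, by the block $w_e^{Nm}w^{Nn_i}w_e^{Nm'}$, with new parameters. Types are preserved, so $p,p'$ remain breaks. Apply Proposition 5 to the new pattern and let $R$ be its period. Put $L=2Q+R+3$, and fix all new parameters at a multiple of $R$ larger than $L+3$.

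We claim that $p$ is within $O(1)$ of a cut. Only boundedly many positions have origins in the fixed part or in the first or last $L$ contexts of a block. If $p$ were far from every cut, the output after $p$ would remain $R$-periodic until it reached an origin deeper in a block. By Lemma 12, it would on the way traverse a $Q$-periodic factor of length at least $Q+R$. An $R$-periodic string with such a factor is $Q$-periodic, so $p$ would not be a break. The same holds for $p'$.

Apart from the first and last, all copies of a repeated context contribute equally many positions before $p$. So the location of $p$ is a linear form in $n$ up to $O(1)$, and it follows one fixed cut. So does $p'$. Parts (ii) and (iii) of Proposition 5 now give the formula for the new pattern.

With the new parameters fixed, we have only replaced the first and last copy of each power by contexts of the same type. This affects $O(1)$ output positions and preserves the order and letters of all others. The minimum changes by $O(1)$. ■

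### 1.5.2 Common Minima

Write $x=c[t]$. Call a position *inner* if its origin is in $t$, and *outer* otherwise. Counting the two kinds of tags separately gives $h=h_{\rm in}+h_{\rm out}$. A *piece* is a maximal interval of positions of one kind. As in the proof of Theorem 2, the number of pieces is bounded.

An interval with no break in its interior is $Q$-periodic there. Its *drift* is the change of $h$ over one period, taken as 0 if the interval is too short. Since there are boundedly many pieces, on such an interval $h_{\rm in}$ and $h_{\rm out}$ are both non-decreasing up to a constant if the drift is non-negative. Otherwise both are non-increasing up to a constant.

**Proposition 14** *There is a constant $C_1$ such that, for all $x=c[t]$ and all breaks $p\le p'$,*

$$\min_{[p,p']}h\ \le\ \min_{[p,p']}h_{\rm in}+\min_{[p,p']}h_{\rm out}+C_1.\tag{1.7}$$

**Proof** *Selected breaks.* Among the breaks in $[p,p']$, select the first and last of each piece, one minimizing $h_{\rm in}$, and one minimizing $h_{\rm out}$. List them as $p=p_0<\dots<p_b=p'$, where $b$ is bounded. Each *gap* $[p_{a-1},p_a]$ lies in one piece or has no break in its interior. The minima of $h_{\rm in}$ and $h_{\rm out}$ over the selected breaks are within a constant of their minima on $[p,p']$.

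*Loops.* Annotate the root of $t$ and the windows of the selected breaks. Take profiles at a rank large enough to determine these windows, which gaps lie in one piece, which have no interior break, and their drifts.

A *loop* is a non-empty unannotated context between nodes of equal profile. It is entirely inner or entirely outer. Every sufficiently large tree has a loop, so we can delete loops until a tree of bounded size remains. One copy of a loop $\omega$ contributes a fixed amount $\sigma_\omega(a)$ to $h(p_a)$. Hence

$$h_{\rm in}(p_a)=S_{\rm in}(a)+O(1),\qquad h_{\rm out}(p_a)=S_{\rm out}(a)+O(1),$$

with uniform constants, where $S_{\rm in}$ and $S_{\rm out}$ sum $\sigma_\omega$ over the deleted inner and outer loops respectively. It suffices to show that these two sums have a common minimizer.

*Slopes.* Repeat an inner loop $\omega$ a total of $n$ times in the subtree from which it was deleted. This gives a tree $t_n$ of the same type as $t$. In $c[t_n]$ we have $h=h_{\rm in}+O(1)$. By Proposition 13, along suitable multiples $n$,

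$$\min_{[p_a,p_{a'}]}h_{\rm in}=n\,\mu_\omega[a,a']+O(1)$$

for some slope $\mu_\omega[a,a']$. This minimum is unchanged if $c$ is replaced by a context of the same type. We have $\mu_\omega[a,a]=\sigma_\omega(a)$, and $\mu=\mu_\omega$ satisfies

$$\mu[a,a']=\min\bigl(\mu[a,s],\mu[s,a']\bigr)\qquad(a\le s\le a').\tag{1.8}$$

An outer loop $\omega'$ likewise gives contexts $c_{n'}$ and slopes $\mu_{\omega'}$. Apply Proposition 13 to $c_{n'}[t_n]$. Fixing one parameter at a time identifies the linear form as $n\mu_\omega+n'\mu_{\omega'}$. Therefore *$\mu_\omega+\mu_{\omega'}$ also satisfies (1.8)*.

*Intervals.* Suppose there is no common minimizer. Choose minimizers $a$ of $S_{\rm in}$ and $a'$ of $S_{\rm out}$ as close as possible. By symmetry, assume $a<a'$.

For each $i\in(a,a']$, some inner loop has $\sigma_\omega(i)>\sigma_\omega(a)$. Let $I_i$ be the maximal interval of indices in $[a,a']$ that contains $i$ and satisfies $\mu_\omega[I_i]\ge\sigma_\omega(i)$. It excludes $a$. Outer loops similarly give intervals $J_i$, for $i\in[a,a')$, which exclude $a'$.

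List the inclusion-maximal members of the two families together, from left to right. They cover $[a,a']$. The first is some $J_i$ and the last is not. So some $J=[j,s']$ is followed by some $I=[s,j']$, with

$$j<s\le s'+1\le j'.$$

For their loops $\omega'$ and $\omega$, the definitions give

$$\mu_\omega[s-1,s]<\mu_\omega[I],\qquad \mu_{\omega'}[s',s'+1]<\mu_{\omega'}[J].\tag{1.9}$$

Suppose $s=s'+1$. In $c_n[t_n]$, the gap $[p_{s'},p_s]$ then contains an unbounded rise of $h_{\rm in}$ and an unbounded fall of $h_{\rm out}$. This is impossible for a gap within one piece, and also for a gap with no interior break.

So $s\le s'$. Put $\mu=\mu_\omega+\mu_{\omega'}$. Since $[s,s'+1]\subset I$ and $[s-1,s']\subset J$, (1.9) gives

$$\mu[s-1,s'+1]=\mu_\omega[s-1,s]+\mu_{\omega'}[s',s'+1].$$

The value $\mu[s-1,s]$ is strictly larger because of its outer term. The value $\mu[s,s'+1]$ is strictly larger because of its inner term. This contradicts (1.8). ■

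**Corollary 15** *For each integer $d\ge0$, the relation $h(p)-\min_{[p,p']}h\le d$ on breaks $p\le p'$ is MSO-definable on the input. The same holds with $h(p')$ in place of $h(p)$.*

**Proof** Split the annotated input as $c[t]$. On the intersection of each piece with $[p,p']$, consider the minima of $h_{\rm in}-h_{\rm in}(p)$ and of $h_{\rm out}-h_{\rm out}(p)$. The first depends only on $t$ and the type of $c$, and the second only on $c$ and the type of $t$. Their sum is the minimum of $h-h(p)$ there, because one of the two functions is constant on a piece.

If any of these numbers is below $-d-C_1$, the relation fails by (1.7). Otherwise it is decided by their values capped at $C_1$. So the behavior of $t$ in every context is determined by its type and, for each context type, a bounded list of bounded integers. Contexts distinguish finitely many classes of trees. The proof for $p'$ is the same. ■

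### 1.5.3 Building the Tree

**Theorem 16** *The mapping $f$ is regular.*

**Proof** Choose a large constant $L$. Between consecutive breaks, the minimum of $h$ is within $L$ of its value at one endpoint. If the two breaks are at least $L$ apart, the drift is non-zero. Otherwise $h$ would return to its minimum too often without going lower, giving a node more children than its symbol allows.

Let $T'$ consist of the nodes $\operatorname{node}(p)$, for all breaks $p$, together with their ancestors. Let $B\subset T'$ consist of the nodes at most $L$ edges above some $\operatorname{node}(p)$. Every branching node of $T'$ is the lowest common ancestor of the nodes of two consecutive breaks, so it lies in $B$.

A node of $B$ is named by a break and an integer at most $L$. For two breaks, Corollary 15 defines the distances from their nodes to the lowest common ancestor, capped at $L+1$. Thus equality and ancestry on $B$ are MSO-definable. The left-to-right order is given by the order of the breaks.

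The tree $T'$ is obtained by subdividing the edges of the tree induced on $B$. The number of new nodes on an edge is a difference of depths minus one, which is a non-negative counting function of two breaks. By Lemma 1, these nodes can be named and linearly ordered in MSO. Since $|T'|=O(|x|)$ by Theorem 11, reparameterization makes $T'$ an MSO transduction of $x$. With it we retain the ordered breaks, their nodes and windows, and the distances between consecutive breaks, both modulo $Q$ and capped at $L$.

A subtree hanging off $T'$ has a $Q$-periodic bracketed string, whose non-empty proper prefixes have positive height and whose total height is zero. Such a string has length at most $Q$. So we can guess a candidate output by giving each non-virtual node of $T'$ a symbol and bounded hanging subtrees. We also guess, for each retained break, a position of the candidate with the same current node.

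We check in MSO that this assignment is an order-preserving bijection onto the breaks of the candidate, and that it preserves the windows and the retained distance data. The true output passes this test.

Conversely, take a candidate that passes, and two consecutive breaks. The window of the first determines the periodic string up to the second. Their distance is correct if it is less than $L$. Otherwise the drift is non-zero, and the distance is determined by its residue modulo $Q$ and the change of depth, both of which are correct. The candidate therefore has bracketed string $\langle f(x)\rangle$, and equals $f(x)$. ■

## 1.6 Comparison with Other Characterizations

### 1.6.1 Role of the Two Features

Neither part of condition (c) can be dropped. For $a^n\mapsto a^{n^2}$, every $n$-gram count is ultimately polynomial and so has finite rank. The mapping is not regular, since its growth is not linear.

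For the other part, map a binary string $x_1\cdots x_n$ to a spine of $n$ ternary nodes, the $i$th having left leaf $x_i$ and right leaf $x_{n+1-i}$. Two passes over the input produce the bracketed string, so every rational feature of that string has finite rank, including $P$. But the inputs for which every spine node has equal side leaves are the palindromes, so the mapping is not regular. Treating trees as bracketed strings therefore strictly enlarges the class of representable mappings.

Transcendence of $\tau$ is used only to deduce regularity. When $f$ is regular, (1.1) also holds for the code with $\tau=1/b$, for any integer $b$ larger than the tags. In exact arithmetic, the pre-image is then found by reading digits.

### 1.6.2 Earlier Results

The closest work is that of Bojańczyk et al. (2026). They study string functions computed by two parties exchanging a bounded number of messages, and propose testing regularity by composition with weighted automata. They conjecture that their protocols define the regular string functions, and prove this for unary outputs. Theorem 2 contains their setting as the case of unary trees. Branching inputs require Proposition 7 in its tree form, and branching outputs require all of Section 1.5.

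Other characterizations st from more structure. Bojańczyk (2014) is given the origin of each output position. Bojańczyk and Nguyễn (2023) are given a semigroup functor. Engelfriet and Maneth (2003) assume that the mapping is computed by a macro tree transducer. Theorem 2 refers only to the values of an arbitrary mapping.

Several tools have precedents. Bell and Smertnig (2021) use finite unions of subspaces to turn arithmetic restrictions on a rational series into structural restrictions on its automaton. Exterior powers and algebraic subgroups are used to study closures of matrix semigroups by Hrushovski et al. (2018). The bases of Lemma 8 adapt the minimal-span bases of Kschischang and Sorokine (1995). Lemma 1 is weight pushing (Mohri, 1997), and Lemma 12 is a logical form of the analysis of idempotent loops in Baschenis et al. (2017).

## 1.7 Conclusion

We determined which tree-to-tree mappings are exactly linear for all rational output features: they are the MSO-definable ones. Fragment counts and one discounted code already detect every other mapping. Our proof does not settle whether features with rational-number weights suffice for this test, and it does not address approximate representation.
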